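# The Arrow–Hurwicz method with correction: convergence without extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without its extrapolation step, the primal-dual algorithm for convex-concave saddle point problems becomes the Arrow–Hurwicz method, which can cycle. We ask whether a correction of the step size can replace the extrapolation. The correction studied here shortens the common primal and dual step by a fixed factor whenever the last primal increment was longer than the last dual one. With slowly decreasing base steps, the iterates converge from every starting point if and only if the problem contains no copy of rock–paper–scissors, in a precise sense. If it contains one, no choice of positive step sizes stabilizes the method. For piecewise linear-quadratic functions and almost every linear operator, a small constant base step gives linear convergence. For generic bilinear problems we find the rate to leading order and prove it optimal among all step sequences with the same range.

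## 1 Introduction

Let $X$ and $Y$ be Euclidean spaces. We consider the saddle point problem

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y),\tag{1}$$

where

- $K:X\to Y$ is linear and $L=\|K\|$;
- $g$ and $f^*$ are proper, convex and lower semicontinuous;
- the set $\mathcal S$ of saddle points is nonempty.

The primal-dual algorithm (PDA) of Chambolle and Pock [7] alternates two proximal steps and evaluates $K$ at the extrapolated point $x_n+\delta(x_n-x_{n-1})$. For $\delta=0$ it is the Arrow–Hurwicz method [1],

$$y_{n+1}=\mathrm{Prox}_{\lambda_nf^*}(y_n+\lambda_nKx_n),\qquad x_{n+1}=\mathrm{Prox}_{\lambda_ng}(x_n-\lambda_nK^*y_{n+1}).\tag{2}$$

A fixed ratio between the two step sizes can be absorbed by rescaling $y$.

The basic analysis in [7] takes $\delta=1$. Chang and Liu [8] considered all $\delta>(\sqrt5-1)/2$. For $\delta<1$ they added a *correction*, which multiplies the step by $\varrho<1$ when the primal increment is too long. Banert, Upadhyaya and Giselsson [4] later proved convergence for $\delta>1/2$ with constant steps. Chang and Liu ask whether the correction can be removed. We ask the opposite question: *if a correction is kept, can the extrapolation be removed?*

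Earlier work suggests a negative answer. Method (2) converges under strong convexity but can fail on linear programs [12]. On bilinear problems with constant steps it conserves an energy [2]. For matrix games its averages converge at the rate $O(1/N)$, while the last iterate need not converge [16, 17]. Shugart and Altschuler [19] show that every prescribed schedule of nonnegative steps fails on $\min_x\max_y xy$, and they obtain convergence from unequal and sometimes negative steps.

A correction, however, depends on the iterates, so these obstructions do not cover it. The closest positive result known to us is the "win or learn fast" principle of Bowling and Veloso [6], with its derivative-based variant [3]. There the two players use different state-dependent rates, and convergence is proved for $2\times2$ games with infinitesimal steps. Primal and dual residuals are compared in [11] too, but in order to tune the step ratio of the extrapolated method. The general idea of damping a conservative system by feedback and concluding by an invariance argument is that of Jurdjevic and Quinn [15].

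**Contributions.** We keep (2) unchanged, with one positive step for both variables, and correct that step by comparing two norms.

- We determine exactly the problems (1) on which the corrected method converges from every starting point (Theorem 1). On the remaining problems no step size rule can stabilize (2). No smoothness, strong convexity or boundedness of domains is assumed.
- We prove linear convergence with nonvanishing steps for piecewise linear-quadratic problems in this class (Theorem 2). This covers almost all solvable linear programs and almost all matrix games.
- For generic bilinear problems we compute the rate for small steps and prove a matching lower bound for arbitrary step sequences (Theorem 3). If $\sigma_i$ are the positive singular values of $K$, then $(\sum_i\sigma_i^{-4})^{-1/2}$ plays the role that $\min_i\sigma_i^2$ plays for PDA.

Section 2 collects the tools and defines the exceptional problems. Section 3 states the algorithm and proves its convergence and linear rate. Section 4 treats optimality, Section 5 gives examples, and Section 6 concludes.

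## 2 Preliminaries

Write $w=(x,y)$. The operator

$$A(w)=(\partial g(x)+K^*y)\times(\partial f^*(y)-Kx)$$

is maximally monotone, and $\mathcal S=A^{-1}(0)$ [5]. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

**Fact 1** [5]. One has $p=\mathrm{Prox}_{\lambda g}(x)$ if and only if $(x-p)/\lambda\in\partial g(p)$. The map $\mathrm{Prox}_{\lambda g}$ is nonexpansive. The distance $\|\mathrm{Prox}_{\lambda g}(x)-x\|$ is nondecreasing in $\lambda$ and is at most $\lambda\|u\|$ for every $u\in\partial g(x)$.

**Fact 2** [5]. If nonnegative sequences satisfy $a_{n+1}\le(1+\varepsilon_n)a_n-b_n$ and $\sum\varepsilon_n<\infty$, then $a_n$ converges and $\sum b_n<\infty$.

**Fact 3** [18, 10.21 and 12.30]. If $g$ is convex and PLQ, then $\operatorname{dom}\partial g=\operatorname{dom}g$, and the graph of $\partial g$ is a finite union of polyhedra.

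**Fact 4** [13]. A solvable system of linear equations and inequalities with right-hand side $b$ has a solution of norm at most $H\|b\|$, where $H$ depends only on the coefficient matrix.

**Fact 5** (Kronecker–Weyl [9]). If the entries of $\omega\in\mathbb R^N$ are linearly independent over $\mathbb Q$ and $\varphi$ is continuous on the $N$-torus, then $T^{-1}\int_0^T\varphi(\psi+t\omega)\,dt$ tends to the mean of $\varphi$ as $T\to\infty$, uniformly in $\psi$.

For $\bar w\in\mathcal S$ we use, as in [8], the nonnegative functions

$$P(x)=g(x)-g(\bar x)+\langle K^*\bar y,x-\bar x\rangle,\qquad D(y)=f^*(y)-f^*(\bar y)-\langle K\bar x,y-\bar y\rangle .$$

They satisfy $\mathcal L(w)-\mathcal L(\bar w)=P(x)+\langle K(x-\bar x),y-\bar y\rangle-D(y)$. After a translation we may therefore assume $\bar w=0$, $g=P$ and $f^*=D$. We then say that the problem is *centered at* $\bar w$.

**Definition 1.** Problem (1) is *resonant* if there are $\bar w\in\mathcal S$, $\sigma>0$ and linear isometries $E:\mathbb R^2\to X$, $F:\mathbb R^2\to Y$ such that

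$$(\sigma E\eta,\,-\sigma F\xi)\in A(\bar x+E\xi,\ \bar y+F\eta)\quad\text{for all sufficiently small }\xi,\eta\in\mathbb R^2.\tag{3}$$

Thus a resonant problem contains an invariant piece of $\min_\xi\max_\eta\sigma\langle\xi,\eta\rangle$ on $\mathbb R^2\times\mathbb R^2$. This is the form of rock–paper–scissors near its equilibrium. Section 5 shows that resonance requires a multiple singular value.

## 3 Arrow–Hurwicz Method with Correction

---

**Algorithm 1** (AH-C for solving (1)).

*Step 0.* Choose $\varrho\in\,]0,1[$, a point $w_0$, and base steps $\tau_n>0$ with $\tau_n/2\le\tau_{n+1}\le\tau_n$. Put $\lambda_0=\tau_0$ and $n=0$.

*Step 1.* Compute $y_{n+1}$ and $x_{n+1}$ from (2).

*Step 2 (Correction).* Put

$$\lambda_{n+1}=\begin{cases}\varrho\,\tau_{n+1},&\text{if }\|x_{n+1}-x_n\|>\|y_{n+1}-y_n\|,\\ \tau_{n+1},&\text{otherwise.}\end{cases}$$

*Step 3.* Increase $n$ by one and go to Step 1.

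---

**Remark 1.** The test in [8] compares the primal increment with earlier ones and repeats the step. Ours compares it with the dual increment and acts on the next step. It needs no additional proximal step, product with $K$, or function value.

**Remark 2.** If $g=f^*=0$, then (2) gives

$$\|w_{n+1}\|^2-\|w_n\|^2=\|x_{n+1}-x_n\|^2-\|y_{n+1}-y_n\|^2 .$$

With a small constant step the gains and losses cancel over time. The correction gives less weight to the gains.

### 3.1 Convergence Analysis

For a sequence generated by (2) we write

$$r_{n+1}=(p_{n+1},q_{n+1})=\frac{w_{n+1}-w_n}{\lambda_n},$$

$$W_n=\|r_n\|^2,\qquad d_n=\|q_n\|^2-\|p_n\|^2,\qquad j_n=\|r_n-r_{n-1}\|.$$

By Fact 1, step (2) is equivalent to

$$-(p_{n+1},\ q_{n+1}+\lambda_nKp_{n+1})\in A(w_{n+1}).\tag{4}$$

In the next two lemmas the problem is centered at an arbitrary saddle point. Then

$$u_{n+1}:=-p_{n+1}-K^*y_{n+1}\in\partial P(x_{n+1}),\qquad v_{n+1}:=-q_{n+1}+Kx_n\in\partial D(y_{n+1}).$$

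Both proximal maps fix the origin, so

$$\|w_{n+1}\|\le(1+\lambda_nL)^2\|w_n\|.\tag{5}$$

For $n\ge1$ put $G_n=P(x_n)+D(y_n)$ and

$$m_{n+1}=\langle u_{n+1}-u_n,p_{n+1}\rangle+\langle v_{n+1}-v_n,q_{n+1}\rangle\ge0 .$$

**Lemma 1.** *For arbitrary positive steps and $n\ge1$,*

$$\|w_{n+1}\|^2-\|w_n\|^2\le-\lambda_n^2d_{n+1}-2\lambda_n[P(x_n)+D(y_{n+1})]+2\lambda_n^2m_{n+1},\tag{6}$$

$$|\mathcal L(w_{n+1})-\mathcal L(w_n)-\lambda_nd_{n+1}|\le\lambda_nm_{n+1},\tag{7}$$

$$W_{n+1}-W_n+j_{n+1}^2+2m_{n+1}\le L\lambda_{n-1}(W_n+W_{n+1})+L\lambda_nW_{n+1}.\tag{8}$$

*If $\lambda_nL\le1$, then also*

$$G_{n+1}-G_n\le-\tfrac12\lambda_nW_{n+1}+\tfrac32\lambda_nL^2\|w_n\|^2,\qquad G_{n+1}\le W_{n+1}+\|w_{n+1}\|^2.\tag{9}$$

*The last inequality holds for $n=0$ as well.*

*Proof.* Write $\lambda=\lambda_n$ and omit the index $n+1$ from $p,q,r,u,v$. The subgradient inequalities at consecutive iterates give

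$$\lambda\langle u,p\rangle=P(x_{n+1})-P(x_n)+e',\qquad\lambda\langle v,q\rangle=D(y_{n+1})-D(y_n)+e'',\tag{10}$$

with $e',e''\ge0$ and $e'+e''\le\lambda m_{n+1}$. Comparison with the origin gives

$$G_{n+1}\le\langle u,x_{n+1}\rangle+\langle v,y_{n+1}\rangle=-\langle r,w_{n+1}\rangle-\lambda\langle p,K^*y_{n+1}\rangle.\tag{11}$$

Since $K^*y_{n+1}=-p-u$, it follows that

$$\|w_{n+1}\|^2-\|w_n\|^2=2\lambda\langle r,w_{n+1}\rangle-\lambda^2W_{n+1}\le-2\lambda G_{n+1}-\lambda^2d_{n+1}+2\lambda^2\langle u,p\rangle .$$

With (10), this proves (6). Next,

$$\langle Kx_{n+1},y_{n+1}\rangle-\langle Kx_n,y_n\rangle=\lambda\langle p,K^*y_{n+1}\rangle+\lambda\langle Kx_n,q\rangle=\lambda d_{n+1}-\lambda\langle u,p\rangle+\lambda\langle v,q\rangle .$$

By (10), the increment of $\mathcal L$ is therefore $\lambda d_{n+1}-e'+e''$, which proves (7).

Inserting the definitions of $u$ and $v$ into $m_{n+1}$ shows that the left side of (8) equals $2\langle K(\lambda_{n-1}p_n-\lambda p),q\rangle$. Young's inequality gives (8).

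Finally, (10) yields

$$G_{n+1}-G_n\le-\lambda W_{n+1}-\lambda\langle K^*y_{n+1},p\rangle+\lambda\langle Kx_n,q\rangle\le-\tfrac\lambda2W_{n+1}+\tfrac\lambda2L^2(\|x_n\|^2+\|y_{n+1}\|^2).$$

If $\lambda L\le1$, then $\|y_{n+1}\|\le\|y_n\|+\|x_n\|$, and the right side of (11) is at most $2\|r\|\|w_{n+1}\|$. This proves (9). $\square$

We now use the correction. Put $M=(14L+2)/\varrho$ and $\kappa_n=2\varrho\tau_n/(1+\varrho)$, and define

$$Z_n=W_n+MG_n,\qquad\Phi_n=\|w_n\|^2+\kappa_n\langle Kx_n,y_n\rangle+8\tau_n^{3/2}Z_n .$$

The first two terms of $\Phi_n$ are the energy of [2] for a fictitious step $\kappa_n$ between $\varrho\tau_n$ and $\tau_n$. The third term pays for nonsmoothness and for the delay of the correction.

**Lemma 2.** *There are constants $0<c_1\le1\le C_1$, depending only on $L$ and $\varrho$, with the following property. For AH-C and every $n\ge1$ with $\tau_n\le1/(1+8L)$, one has $\|w_n\|^2\le2\Phi_n$ and*

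$$(1+c_1\tau_n)Z_{n+1}\le Z_n+C_1\tau_n\|w_n\|^2,\tag{12}$$

$$\Phi_{n+1}\le\bigl[1+C_1(\tau_n^{5/2}+\tau_n-\tau_{n+1})\bigr]\Phi_n-c_1\tau_n^2|d_{n+1}|.\tag{13}$$

*Proof.* Omit the index $n$ from $\tau,\lambda,\kappa$ and the index $n+1$ from $j,m$. The first claim follows from $\kappa L\le1$.

Since $W_n\le2W_{n+1}+2j^2$ and $\lambda_{n-1}\le2\tau$, the right side of (8) is at most $7L\tau W_{n+1}+\frac12j^2$. Add $M$ times the first inequality of (9) and use $\lambda\ge\varrho\tau$:

$$Z_{n+1}+\tau W_{n+1}+\tfrac12j^2+2m\le Z_n+\tfrac32ML^2\tau\|w_n\|^2.\tag{14}$$

By (9) and (5), $Z_{n+1}\le(1+M)W_{n+1}+16M\|w_n\|^2$. Hence (14) implies (12).

By (7) and $P,D\ge0$, the increment of $\langle Kx_n,y_n\rangle$ is at most $\lambda d_{n+1}+\lambda m+P(x_n)+D(y_{n+1})$. Multiply this bound by $\kappa\le2\lambda$ and add (6). For $I_n=\|w_n\|^2+\kappa_n\langle Kx_n,y_n\rangle$ we get

$$I_{n+1}-I_n\le-\lambda(\lambda-\kappa)d_{n+1}+3\tau^2m+8L(\tau_n-\tau_{n+1})\|w_n\|^2.\tag{15}$$

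Let $\theta=(1-\varrho)/(1+\varrho)$. By Step 2, $\lambda-\kappa=\theta\lambda$ if $d_n\ge0$, and $\lambda-\kappa=-\theta\lambda$ if $d_n<0$. Also $|d_{n+1}-d_n|\le j\,(j+2\sqrt{W_{n+1}})$. Therefore

$$\begin{aligned}-\lambda(\lambda-\kappa)d_{n+1}&\le-\theta\lambda^2|d_{n+1}|+2\tau^2|d_{n+1}-d_n|\\&\le-\theta\varrho^2\tau^2|d_{n+1}|+4\tau^{3/2}j^2+2\tau^{5/2}W_{n+1}.\end{aligned}$$

Adding $8\tau^{3/2}$ times (14) to (15) absorbs the terms in $j^2$, $m$ and $W_{n+1}$. Since $\tau_{n+1}\le\tau$ and $\|w_n\|^2\le2\Phi_n$, we obtain (13). $\square$

Inequality (13) controls only the *difference* $d_n$ of the squared primal and dual speeds. To see when this difference can vanish, we pass to continuous time. The set

$$\Omega_R=\{w:\ \|w\|\le R,\ \operatorname{dist}(0,A(w))\le R\}$$

is compact. The function $\mathcal L$ is continuous on it, because $g$ and $f^*$ have uniformly bounded selections of subgradients there. A *trajectory* is a Lipschitz curve with values in some $\Omega_R$ such that

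$$\tfrac12\|w(t')-z\|^2-\tfrac12\|w(t)-z\|^2\le\int_t^{t'}\langle z^*,z-w(s)\rangle\,ds\qquad\text{for } t<t',\ z^*\in A(z).\tag{16}$$

Condition (16) is preserved by locally uniform limits. By maximal monotonicity, it implies $-\dot w\in A(w)$ wherever $\dot w$ exists. Hence the distance between two trajectories is nonincreasing.

The first part of the next proof follows Dafermos and Slemrod [10]. For the linearity of limiting saddle dynamics see also [14].

**Lemma 3.** *If (1) is not resonant, every trajectory on $[0,\infty[$ along which $\mathcal L$ is constant has a cluster point in $\mathcal S$.*

*Proof.* Let $\tilde w=(x,y)$ be a locally uniform limit on $\mathbb R$ of shifts $w(t_k+\cdot)$ with $t_k\to\infty$. It is a trajectory with constant $\mathcal L$. Fix $\bar w\in\mathcal S$. The functions $\|w(t)-\bar w\|$ and $\|w(t+h)-w(t)\|$ are monotone in $t$, so their analogues for $\tilde w$ are constant in $t$.

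It follows that $\tilde w(t)-\bar w\mapsto\tilde w(t+h)-\bar w$ preserves inner products. These maps extend to a continuous one-parameter orthogonal group on the span of the vectors $\tilde w(t)-\bar w$. Consequently

$$\tilde w(t)=\hat w+\sum_{\sigma\in\Sigma}(a_\sigma,b_\sigma)e^{\mathrm i\sigma t},$$

where $\Sigma\subset\mathbb R\setminus\{0\}$ is finite and symmetric, and $(a_{-\sigma},b_{-\sigma})=\overline{(a_\sigma,b_\sigma)}\ne0$. If $\Sigma$ is empty, then $\hat w\in\mathcal S$ is a cluster point. We show that otherwise (1) is resonant.

Put $u=-\dot x-K^*y\in\partial g(x)$ and $v=-\dot y+Kx\in\partial f^*(y)$. Differentiating the constant $\|\tilde w(t+h)-\tilde w(t)\|^2$ gives

$$\langle u(t)-u(t'),x(t)-x(t')\rangle+\langle v(t)-v(t'),y(t)-y(t')\rangle=0\quad\text{for all }t,t'.$$

So the subgradient inequalities between any two times are equalities, which means

$$u(t)\in\partial g(x(t')),\qquad v(t)\in\partial f^*(y(t'))\qquad\text{for all }t,t'.\tag{17}$$

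In particular, differences of values of $u$ are orthogonal to differences of values of $x$, and likewise for $v$ and $y$. Extend the inner products complex-bilinearly and compare Fourier coefficients:

$$-\mathrm i\sigma\langle a_\sigma,a_{\sigma'}\rangle=\langle Ka_{\sigma'},b_\sigma\rangle=\mathrm i\sigma'\langle b_\sigma,b_{\sigma'}\rangle .$$

Exchanging $\sigma$ and $\sigma'$ shows that $\langle a_\sigma,a_{\sigma'}\rangle=\langle b_\sigma,b_{\sigma'}\rangle=0$ unless $\sigma'=\pm\sigma$. The remaining cases give

$$\langle a_\sigma,a_\sigma\rangle=-\langle b_\sigma,b_\sigma\rangle,\qquad\langle a_\sigma,\bar a_\sigma\rangle=\langle b_\sigma,\bar b_\sigma\rangle .$$

By (17), $\frac d{dt}g(x)=\langle u,\dot x\rangle$ and $\frac d{dt}f^*(y)=\langle v,\dot y\rangle$. Hence

$$0=\frac d{dt}\mathcal L(\tilde w)=\|\dot y\|^2-\|\dot x\|^2=2\sum_{\sigma\in\Sigma}\sigma^2\langle a_\sigma,a_\sigma\rangle e^{2\mathrm i\sigma t}.$$

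Thus $\langle a_\sigma,a_\sigma\rangle=\langle b_\sigma,b_\sigma\rangle=0$ for every $\sigma\in\Sigma$.

Fix a positive $\sigma\in\Sigma$ and write $a,b$ for its coefficients. The real and imaginary parts of $a$ are orthogonal, so are those of $b$, and all four have the same length $\ell>0$. Identifying $\mathbb R^2$ with $\mathbb C$, we obtain isometries

$$E\xi=\operatorname{Re}(\xi a)/\ell,\qquad F\eta=\operatorname{Re}(\mathrm i\eta b)/\ell .$$

Subdifferentials and their inverses have closed convex values, so (17) can be averaged in $t$ and in $t'$ separately. Take long-time averages with the nonnegative weights $1+\operatorname{Re}(\zeta e^{-\mathrm i\sigma t})$, using a parameter $\zeta$ for $x,v$ and a parameter $\zeta'$ for $y,u$. For $|\zeta|,|\zeta'|\le1$ this gives

$$\bigl(-\sigma\operatorname{Re}(\mathrm i\zeta'a),\,-\sigma\operatorname{Re}(\mathrm i\zeta b)\bigr)\in A\bigl(\hat x+\operatorname{Re}(\zeta a),\ \hat y+\operatorname{Re}(\zeta'b)\bigr).$$

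With $\zeta=\xi/\ell$ and $\zeta'=\mathrm i\eta/\ell$, this is (3) at the point $\hat w$, which lies in $\mathcal S$ by the case $\xi=\eta=0$. $\square$

A *$(T,\gamma)$-segment* is a finite sequence $w_k,\dots,w_l$ generated by (2) with any steps $\lambda_n\in\,]0,\gamma]$ such that $T\le\sum_{n=k}^{l-1}\lambda_n\le T+1$. Bounds on $W_n$ in a segment refer to $k<n\le l$.

**Lemma 4.** *Suppose (1) is not resonant. For all $R,\varepsilon>0$ there are $T,\gamma>0$ such that every $(T,\gamma)$-segment with $\|w_n\|\le R$, $W_n\le R^2$ and $\operatorname{dist}(w_n,\mathcal S)\ge\varepsilon$ throughout satisfies*

$$\sum_{n=k}^{l-1}\lambda_n|d_{n+1}|\ge\gamma .$$

*Proof.* Otherwise there is a counterexample with $T=\nu$ and $\gamma=\nu^{-2}$ for every $\nu\in\mathbb N$. Summing (8) over $k<n<l$ gives $2\sum m_{n+1}\le R^2+3LR^2(\nu+1)$, so $\sum\lambda_nm_{n+1}=O(1/\nu)$. By (7), the oscillation of $\mathcal L(w_n)$ over $k<n\le l$ tends to zero.

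Interpolate $w_{k+1},\dots,w_l$ linearly, giving step $n$ the duration $\lambda_n$. These curves are $R$-Lipschitz. For large $\nu$ their nodes lie in $\Omega_{2R}$, by (4). For $z^*\in A(z)$, (4) and monotonicity give

$$\tfrac12\|w_{n+1}-z\|^2-\tfrac12\|w_n-z\|^2\le\lambda_n\langle z^*,z-w_{n+1}\rangle+\lambda_n^2LR\|w_{n+1}-z\|.$$

A subsequence of the curves therefore converges locally uniformly to a trajectory on $[0,\infty[$. Along it $\mathcal L$ is constant and the distance to $\mathcal S$ is at least $\varepsilon$. This contradicts Lemma 3. $\square$

**Theorem 1.** *Let $\sum\tau_n^2=\infty$ and $\sum\tau_n^{5/2}<\infty$, for example $\tau_n=\tau_0/\sqrt{n+1}$ with any $\tau_0>0$. There is $C$, depending only on $L$, $\varrho$ and $\{\tau_n\}$, such that AH-C satisfies*

$$\|w_n-\bar w\|\le C\|w_0-\bar w\|\qquad\text{for all }n\text{ and all }\bar w\in\mathcal S.\tag{18}$$

*(i) If (1) is not resonant, $\{w_n\}$ converges to a saddle point for every $w_0$.*

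*(ii) If (1) is resonant, there are a saddle point $\bar w$, a ball $\mathbb B$ around it, and starting points arbitrarily close to $\bar w$ with the following property. No choice of positive steps in (2), even with different primal and dual steps, yields a sequence that stays in $\mathbb B$ and has a cluster point in $\mathcal S$.*

*Consequently, AH-C converges to a saddle point from every starting point if and only if (1) is not resonant.*

*Proof.* Center the problem at $\bar w$ and fix $n_0\ge1$ with $\tau_{n_0-1}\le1/(1+8L)$. By (5) and (9), both $\max_{n\le n_0}\|w_n\|^2$ and $\Phi_{n_0}$ are at most a constant times $\|w_0\|^2$. Then (13) gives (18).

By Fact 2, $\Phi_n$ converges and $\sum\tau_n^2|d_{n+1}|<\infty$. By (12), $Z_{n+1}\le\max\{Z_n,\,C_1\|w_n\|^2/c_1\}$ for $n\ge n_0$, so $Z_n$ and $W_n$ are bounded. Since $\tau_n\to0$, it follows that $\|w_n-\bar w\|$ converges for every $\bar w\in\mathcal S$.

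(i) Suppose that $\operatorname{dist}(w_n,\mathcal S)\ge\varepsilon>0$ for all large $n$. Take $T,\gamma$ from Lemma 4, and cut a tail of the sequence into consecutive $(T,\gamma)$-segments with endpoints $k_1<k_2<\cdots$. On the $i$-th segment,

$$\sum\tau_n^2|d_{n+1}|\ge\gamma\,\tau_{k_{i+1}},\qquad\sum\tau_n^2\le\frac{T+1}{\varrho}\,\tau_{k_i}.$$

The first inequality gives $\sum_i\tau_{k_i}<\infty$, and the second then contradicts $\sum\tau_n^2=\infty$. Hence some cluster point $w^*$ lies in $\mathcal S$. Since $\|w_n-w^*\|$ converges, its limit is zero.

(ii) Let (3) hold for $\|\xi\|,\|\eta\|\le3\varepsilon$, and let $\mathbb B$ be the open ball of radius $\varepsilon$ around $\bar w$. Consider a sequence in $\mathbb B$, and suppose that $w_n=\bar w+(E\xi_n,F\eta_n)$.

By (3) and Fact 1, a dual step of size $\lambda$ leads to $\bar y+F(\eta_n+\lambda\sigma\xi_n)$ as long as $\|\eta_n+\lambda\sigma\xi_n\|\le3\varepsilon$. By the monotonicity in Fact 1, any larger step moves $y_n$ by more than $2\varepsilon$ and so leaves $\mathbb B$. The same argument applies to the primal step. Hence, if $w_0$ has the stated form, so do all iterates, and

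$$\eta_{n+1}=\eta_n+\lambda_n'\sigma\xi_n,\qquad\xi_{n+1}=\xi_n-\lambda_n''\sigma\eta_{n+1},$$

where $\lambda'_n,\lambda''_n$ are the steps used. Both updates preserve $\det(\xi,\eta)$.

Start with $\det(\xi_0,\eta_0)\ne0$. Every cluster point is then $\bar w+(E\xi,F\eta)$ with $(\xi,\eta)\ne0$. If it were in $\mathcal S$, monotonicity and (3) would give $\langle\xi',\eta\rangle-\langle\eta',\xi\rangle\ge0$ for all small $\xi',\eta'$, which is impossible.

Finally, by (18), AH-C stays in $\mathbb B$ when it starts close enough to $\bar w$. This proves the last assertion. $\square$

**Remark 3.** The condition $\sum\tau_n^2=\infty$ cannot be dropped. For $\min_x\max_y xy$, Remark 2 gives $\|w_{n+1}\|^2=(1+O(\tau_n^2))\|w_n\|^2$.

### 3.2 Linear Convergence Rate

For PLQ problems the base step can be constant. The reason is that every small-scale picture of the graph of $A$ near $\mathcal S$ also occurs at a scale bounded away from zero. This makes Lemma 4 uniform over scales.

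**Lemma 5.** *Let $g,f^*$ be PLQ, and suppose (1) is not resonant. For all $R\ge1$ and $\mu_1>0$ there are $T,\gamma>0$ with the following property. If $\bar w\in\mathcal S$ and $0<\mu\le\mu_1$, then every $(T,\gamma)$-segment with*

$$\|w_n-\bar w\|\le R\mu,\qquad W_n\le R^2\mu^2,\qquad\operatorname{dist}(w_n,\mathcal S)\ge\mu/2$$

*throughout satisfies $\sum\lambda_n|d_{n+1}|\ge\gamma\mu^2$.*

*Proof.* By Fact 3, membership in $\operatorname{gph}A$ depends only on the signs of finitely many affine functions $\ell_i-\beta_i$, where $\ell_i$ is linear of norm one. At the point $(\bar w,0)+\mu\omega$, the $i$-th function equals $\mu(\chi_i+\ell_i(\omega))$, where

$$\chi_i=\ell_i(\bar w/\mu,0)-\beta_i/\mu .$$

Consider the following linear system in $(z,t)$:

$$t\ge1/\mu_1,\qquad\ell_i(z,0)-\beta_it\ \begin{cases}=\chi_i,&\text{if }|\chi_i|<4R,\\ \ge4R,&\text{if }\chi_i\ge4R,\\ \le-4R,&\text{if }\chi_i\le-4R.\end{cases}$$

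It is solved by $(\bar w/\mu,1/\mu)$. Its right-hand side is bounded, and only finitely many coefficient matrices can occur. By Fact 4 it has a solution with $\|(z,t)\|\le H$, where $H$ is independent of $\bar w$ and $\mu$.

Put $\mu'=1/t\in[1/H,\mu_1]$ and $\bar w'=z/t$. For $\|\omega\|\le3R$ the signs agree at the two points below, so

$$(\bar w,0)+\mu\omega\in\operatorname{gph}A\iff(\bar w',0)+\mu'\omega\in\operatorname{gph}A.\tag{19}$$

Let $w_n'=\bar w'+(\mu'/\mu)(w_n-\bar w)$, and require $\gamma L\le1$. The graph points in (4) correspond to $\|\omega\|\le\sqrt5R$. Thus (19) shows that $\{w_n'\}$ satisfies (2) with the same steps.

A saddle point at distance less than $\mu'/2$ from $w_n'$ would give, by (19), one at distance less than $\mu/2$ from $w_n$. Hence $\operatorname{dist}(w'_n,\mathcal S)\ge1/(2H)$.

Apply Lemma 4 to $\{w_n'\}$ with the constants $(H+R)\mu_1$ and $1/(2H)$. Since $|d_n|=(\mu/\mu')^2|d_n'|\ge(\mu/\mu_1)^2|d_n'|$, the claim follows after decreasing $\gamma$. $\square$

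**Theorem 2.** *Let $g,f^*$ be PLQ, suppose (1) is not resonant, and let $w_0\in\operatorname{dom}g\times\operatorname{dom}f^*$. There are $\bar\tau,c,C>0$ such that, for every $\tau\in\,]0,\bar\tau]$, AH-C with $\tau_n\equiv\tau$ converges R-linearly to a saddle point, and*

$$\operatorname{dist}(w_n,\mathcal S)\le C\,e^{-c\tau^2n}.$$

*Proof.* Write $\Phi_n(\bar w)$ and $Z_n(\bar w)$ to display the center. Put $Q=16C_1/c_1$ and $R^2=(1+M)Q+2M$. Say that an index $k\ge1$ *has size* $\mu$ if

$$W_k\le Q\mu^2\quad\text{and}\quad\Phi_k(\bar w)\le\mu^2\ \text{ for some }\bar w\in\mathcal S.$$

By (9), this implies $Z_k(\bar w)\le R^2\mu^2$. By Facts 1 and 3, $W_1$ is bounded uniformly for $\tau\le1/(1+8L)$. So the index $1$ has a size $\mu_1$ independent of $\tau$.

Take $T,\gamma$ from Lemma 5, and choose $T'\ge T$ with $R^2e^{-c_1T'/2}\le Q/4$. From now on $\tau$ is sufficiently small in terms of these constants.

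Let $k$ have size $\mu\le\mu_1$ with center $\bar w$. Let $l$ be the first index with $\sum_{n=k}^{l-1}\lambda_n\ge T'$, so that $T'\le(l-k)\tau\le(T'+1)/\varrho$. For $k\le n\le l$, (13) gives $\Phi_n\le(1+O(\tau^{3/2}))\mu^2$, and hence $\|w_n-\bar w\|\le2\mu$. Then (12) gives

$$Z_{n+1}-\tfrac14Q\mu^2\le(1+c_1\tau)^{-1}\bigl(Z_n-\tfrac14Q\mu^2\bigr).$$

Thus $W_n\le R^2\mu^2$ for $k\le n\le l$, and $W_l\le Q\mu^2/2$. There are two cases.

If $\operatorname{dist}(w_n,\mathcal S)\ge\mu/2$ for all $k\le n\le l$, apply Lemma 5 to the initial $(T,\gamma)$-segment. Summing (13) yields

$$\Phi_l(\bar w)\le\bigl(1-c_1\gamma\tau+O(\tau^{3/2})\bigr)\mu^2 .$$

Otherwise $\|w_n-\bar w'\|<\mu/2$ for some such $n$ and some $\bar w'\in\mathcal S$. Then $\Phi_n(\bar w')\le(\frac14+O(\tau))\mu^2$ by (9), and $\Phi_l(\bar w')\le\mu^2/2$ by (13).

In both cases $l$ has size $(1-c_1\gamma\tau/2)^{1/2}\mu$. Repeat the argument, each stage taking $O(1/\tau)$ iterations. It follows that $\operatorname{dist}(w_n,\mathcal S)$ and $\sqrt{W_n}$ are at most $Ce^{-c\tau^2n}$. Since $\|w_n-w_{n-1}\|\le\tau\sqrt{W_n}$, the sequence converges R-linearly, and its limit lies in $\mathcal S$. $\square$

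## 4 Optimal Rate when $g$ and $f^*$ are Affine

After centering, $g=f^*=0$ and $\mathcal S=\ker K\times\ker K^*$. Let $\sigma_1,\dots,\sigma_N$ be the positive singular values of $K\neq0$, repeated according to multiplicity. We assume that they are linearly independent over $\mathbb Q$, which holds for almost every $K$.

In bases of singular vectors, (2) fixes the component in $\mathcal S$ and splits into $N$ planar recursions

$$y^i_{n+1}=y^i_n+\lambda_n\sigma_ix^i_n,\qquad x^i_{n+1}=x^i_n-\lambda_n\sigma_iy^i_{n+1}.\tag{20}$$

As in [8], rates are expressed through the sum of the steps, $s_n=\sum_{l<n}\lambda_l$. For independent uniform angles $\psi_1,\dots,\psi_N$, define

$$\mathcal M(\alpha)=\mathbb E\Bigl|\sum_i\alpha_i\cos\psi_i\Bigr|,\qquad\Gamma=\min_{\alpha\in\Delta}\mathcal M(\alpha),\qquad\Delta=\Bigl\{\alpha\ge0:\sum_i\alpha_i\sigma_i^{-2}=1\Bigr\}.$$

**Theorem 3.** *For every $\varepsilon>0$ there is $\bar\tau>0$ such that the following hold for $0<\tau\le\bar\tau$ and all $n$.*

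*(i) For every $w_0$, AH-C with $\tau_n\equiv\tau$ satisfies*

$$\operatorname{dist}(w_n,\mathcal S)\le2\operatorname{dist}(w_0,\mathcal S)\exp\Bigl(-\tfrac{1-\varrho}4(\Gamma-\varepsilon)\,\tau s_n\Bigr).$$

*(ii) If $(x_0^i,y_0^i)\neq0$ for all $i$, there is $c(w_0)>0$ such that (2), with any steps $\lambda_n\in[\varrho\tau,\tau]$, satisfies*

$$\operatorname{dist}(w_n,\mathcal S)\ge c(w_0)\exp\Bigl(-\tfrac{1-\varrho}4(\Gamma+\varepsilon)\,\tau s_n\Bigr).$$

*Moreover,*

$$\frac1{\sqrt6}\Bigl(\sum_i\sigma_i^{-4}\Bigr)^{-1/2}\le\Gamma\le\frac1{\sqrt2}\Bigl(\sum_i\sigma_i^{-4}\Bigr)^{-1/2}.\tag{21}$$

*Proof.* In this proof put $\kappa=(1+\varrho)\tau/2$ and $h=(1-\varrho)\tau/2$, so that $|\lambda_n-\kappa|\le h$. Define

$$I^i_n=(x^i_n)^2+(y^i_n)^2+\kappa\sigma_ix^i_ny^i_n,\qquad I_n=\sum_iI_n^i,\qquad\psi_n^i=2\arg(x^i_n+\mathrm iy^i_n).$$

Then $I_n=(1+O(\tau))\operatorname{dist}(w_n,\mathcal S)^2$. From (20) we obtain the exact identity

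$$I^i_{n+1}-I^i_n=-\lambda_n(\lambda_n-\kappa)\sigma_i^2\bigl[(x^i_n)^2-(y^i_{n+1})^2\bigr].$$

Together with (20), it gives

$$I^i_{n+1}=I^i_n\bigl[1-\lambda_n(\lambda_n-\kappa)\sigma_i^2\cos\psi^i_n+O(\tau^3)\bigr],\qquad\psi^i_{n+1}=\psi^i_n+2\sigma_i\lambda_n+O(\tau^2).\tag{22}$$

For a component that vanishes we set $\psi^i_n=2\sigma_is_n$, so that (22) still holds.

By Fact 5 and the compactness of $\Delta$, there is $T\ge1$ such that

$$\Bigl|\frac1{T'}\int_0^{T'}\Bigl|\sum_i\alpha_i\cos(\psi_i+2\sigma_it)\Bigr|\,dt-\mathcal M(\alpha)\Bigr|\le\frac\varepsilon2$$

for all $T'\ge T$, all $\alpha\in\Delta$ and all initial angles. Cut the iteration into blocks whose steps sum to some $T'\in[T,T+1]$. A block has $O(1/\tau)$ steps, so by (22) the angles deviate from uniform rotation by $O(\tau)$ within it. Hence, for fixed $\alpha\in\Delta$,

$$\Bigl|\sum_{n\in\text{block}}\lambda_n\Bigl|\sum_i\alpha_i\cos\psi_n^i\Bigr|-T'\mathcal M(\alpha)\Bigr|\le T'\bigl(\varepsilon/2+O(\tau)\bigr).\tag{23}$$

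(i) Assume $w_0\notin\mathcal S$, and put $\alpha_i^n=\sigma_i^2I_n^i/I_n$. Then $\alpha^n\in\Delta$, and $\alpha^n$ varies by $O(\tau)$ within a block. For $n\ge1$,

$$d_n=\sum_i\sigma_i^2\bigl[(x_{n-1}^i)^2-(y_n^i)^2\bigr]=I_n\Bigl[\sum_i\alpha^n_i\cos\psi^i_n+O(\tau)\Bigr].$$

Step 2 makes $\lambda_n-\kappa=h$ if $d_n\ge0$, and $\lambda_n-\kappa=-h$ otherwise. So (22) gives

$$\log I_{n+1}-\log I_n=-h\lambda_n\Bigl|\sum_i\alpha_i^n\cos\psi_n^i\Bigr|+O(\tau^3).$$

By (23), for small $\tau$ each block lowers $\log I_n$ by at least $h(\Gamma-\varepsilon)T'$. The step $n=0$ and a final incomplete block contribute an error $O(\tau)$. This proves (i).

(ii) Let $\alpha\in\Delta$ attain $\Gamma$, and put $J_n=\sum_i\alpha_i\sigma_i^{-2}\log I_n^i$. The weights are nonnegative and sum to one, so $J_n\le\log I_n$. For any admissible steps, (22) gives

$$J_{n+1}-J_n\ge-h\lambda_n\Bigl|\sum_i\alpha_i\cos\psi_n^i\Bigr|-O(\tau^3).$$

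By (23), each block lowers $J_n$ by at most $h(\Gamma+\varepsilon)T'$. This proves (ii).

Finally, $S=\sum_i\alpha_i\cos\psi_i$ satisfies $\mathbb ES^2=\|\alpha\|^2/2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $\|\alpha\|/\sqrt6\le\mathcal M(\alpha)\le\|\alpha\|/\sqrt2$. Since $\min_\Delta\|\alpha\|=(\sum_i\sigma_i^{-4})^{-1/2}$, we obtain (21). $\square$

**Remark 4.** The steps in (ii) may be chosen with full knowledge of $K$ and $w_0$. To leading order, such knowledge does not improve the exponent attained by Step 2. Since $\varrho\tau n\le s_n\le\tau n$, AH-C is also optimal per iteration up to the factor $\varrho$ in the exponent.

**Remark 5.** For PDA with extrapolation $\delta>0$ and a small constant step $\tau$, the $i$-th planar map has complex eigenvalues of modulus $(1-\delta\tau^2\sigma_i^2)^{1/2}$. Measured in $s_n$, the correction is therefore worth the extrapolation parameter

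$$\delta=\frac{(1-\varrho)\,\Gamma}{2\min_i\sigma_i^2}.$$

This equals $(1-\varrho)/\pi$ when $N=1$. By (21) it is bounded below independently of $N$ if the increasingly ordered singular values satisfy $\sigma_i\ge i^{\,a}\sigma_1$ for a fixed $a>1/4$.

## 5 Examples

For $\bar w\in\mathcal S$, let $U$ be the set of $e\in X$ such that $-K^*\bar y\in\partial g(\bar x+te)$ for all small $|t|$. It is a subspace, because $(\partial g)^{-1}(-K^*\bar y)$ is convex. Define $V\subset Y$ in the same way from $f^*$, $\bar y$ and $K\bar x$. Let $\Pi_U,\Pi_V$ be the orthogonal projections.

**Proposition 1.** *If (3) holds at $\bar w$, then $\sigma$ is a multiple singular value of $\Pi_VK|_U$. For fixed PLQ functions $g,f^*$, the operators $K$ for which (1) is resonant lie in a set of Lebesgue measure zero.*

*Proof.* Taking $\eta=0$ in (3) shows that $E$ maps into $U$. Taking $\xi=0$ shows that, for small $\eta$, the vector $\sigma E\eta-K^*F\eta$ is a difference of two subgradients of $g$ at $\bar x$. It is orthogonal to $U$, since $g$ is affine along $U$ near $\bar x$. Thus $\Pi_UK^*F=\sigma E$. Symmetrically, $F$ maps into $V$ and $\Pi_VKE=\sigma F$. This proves the first claim.

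In the PLQ case, $U$ is determined by the signs at $(\bar x,-K^*\bar y)$ of the finitely many affine functions that describe $\operatorname{gph}\partial g$, and similarly for $V$. So only finitely many pairs $(U,V)$ occur as $K$ and $\bar w$ vary. For each pair, the positive singular values of $\Pi_VK|_U$ are simple for almost every $K$. $\square$

**Problem 1** (Linear programming). Minimize $\langle c,x\rangle$ subject to $Kx=b$ and $x\ge0$. Here $V=Y$, and $U$ consists of the vectors supported on the support of $\bar x$. Theorems 1(i) and 2 apply if, for each solution, the columns of $K$ on its support form a matrix with simple positive singular values. Neither uniqueness nor nondegeneracy of the solution is required.

**Problem 2** (Matrix game). Let $g$ and $f^*$ be the indicator functions of unit simplices. Then $U$ and $V$ consist of the zero-sum vectors on the supports of $\bar x$ and $\bar y$. A game whose payoff matrix has a density is almost surely not resonant. This includes the four random families tested in [8]. In contrast, rock–paper–scissors, with

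$$K=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},$$

is resonant. Condition (3) holds at the uniform strategies with $\sigma=\sqrt3$, any isometry $E$ onto the zero-sum plane, and $F=KE/\sqrt3$.

## 6 Conclusions

A step size correction can replace the extrapolation in the primal-dual algorithm. Comparing the lengths of the primal and dual increments gives convergence on every nonresonant convex problem, and a linear rate when the problem is also PLQ. On resonant problems a conserved determinant prevents stabilization by any positive step sizes. On generic bilinear problems the correction attains the best rate that small steps in its range allow.

The thresholds $\bar\tau$ in Theorems 2 and 3 depend on the problem and are not explicit, and we do not claim that AH-C is faster than PDA with its usual steps. It remains open whether a constant base step with $\tau L$ below a bound depending only on $\varrho$ suffices for all nonresonant problems.

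## References

1. K. J. Arrow, L. Hurwicz, H. Uzawa: *Studies in Linear and Non-Linear Programming*. Stanford University Press (1958).
2. J. P. Bailey, G. Gidel, G. Piliouras: Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT (2020).
3. B. Banerjee, J. Peng: Adaptive policy gradient in multiagent learning. AAMAS (2003).
4. S. Banert, M. Upadhyaya, P. Giselsson: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.
5. H. H. Bauschke, P. L. Combettes: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer (2017).
6. M. Bowling, M. Veloso: Multiagent learning using a variable learning rate. Artif. Intell. 136 (2002).
7. A. Chambolle, T. Pock: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40 (2011).
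8. X. Chang, S. Liu: First-order primal-dual algorithm with correction. arXiv:1906.07013.
9. I. P. Cornfeld, S. V. Fomin, Ya. G. Sinai: *Ergodic Theory*. Springer (1982).
10. C. M. Dafermos, M. Slemrod: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. 13 (1973).
11. T. Goldstein, M. Li, X. Yuan: Adaptive primal-dual splitting methods for statistical learning and image processing. NIPS (2015).
12. B. He, Y. You, X. Yuan: On the convergence of primal-dual hybrid gradient algorithm. SIAM J. Imaging Sci. 7 (2014).
13. A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952).
14. T. Holding, I. Lestas: Stability and instability in saddle point dynamics, Parts I and II. IEEE Trans. Automat. Control 66 (2021).
15. V. Jurdjevic, J. P. Quinn: Controllability and stability. J. Differential Equations 28 (1978).
16. T. Nan, S. Das Gupta, G. Iyengar, C. Kroer: On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855.
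17. T. Nan, G. Iyengar, C. Kroer, S. Das Gupta: AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995.
18. R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*. Springer (1998).
19. H. Shugart, J. M. Altschuler: Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
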